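\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\UN}{\mathcal{U}_N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cv}{\mathrm{conv}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Max-Plus Planning in Time Polynomial in the\\ Covering Number of an Unknown Invariant Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
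We consider discounted Markov decision processes (MDPs) with horizon $\tau=(1-\gamma)^{-1}$, accessed through a simulator that can be started from any state. The states form a finite group given as a product of $d$ sets of size at most $n$, such as a periodic grid or a permutation group. If the optimal value function is $1$-Lipschitz for a known metric in which $N$ sets of diameter $h$ cover the states, it can be computed up to about $\tau h$ at a cost polynomial in $N$. We show that a left-invariant metric need not be known. One randomized algorithm reaches the uniform error $\tau h+\varepsilon$ for all such metrics at once, with no assumption on the transitions. Its running time is a polynomial, of large degree, in $N$, $d$, $n$, $\tau$, $1/\varepsilon$ and the number of actions. It also competes with all pairs of lower and upper max-plus dictionaries, of any size, whose atoms are individually regular at resolution $N$. The algorithm compresses each Bellman update into a tensor train and recovers uniform accuracy by a semidefinite min-max average. Conversely, for every metric whose covering number $N$ at diameter $h\leq 1$ lies in $[4,2^{\tau/2}]$, knowing the metric and making $N/16$ simulator calls cannot improve the worst-case error $\tau h$ by more than a factor $O(\log N)$.
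\end{abstract}

\section{Introduction}

Max-plus methods approximate a value function by a maximum of shifted basis functions, or atoms~\cite{akian2008}. Bach~\cite{bach2019} applied them to deterministic MDPs and showed that the size of the reduced problem is governed by a covering number of the state space. For the usual metrics on a factored space, this number is exponential in the dimension. He therefore proposed to adapt the atoms to the problem by matching pursuit, and left open whether adaptation comes with any guarantee.

The question behind this proposal is whether one can pay only for the metric best suited to the optimal value function, without being told which metric this is. There are two obstacles. First, the candidates cannot be enumerated: on $\{0,1\}^d$ there are already $2^d-1$ translation-invariant ways of splitting the states into two classes. Second, only the optimal value function is assumed regular. The iterates of value iteration need not be, and an approximation step that multiplies errors by more than $1/\gamma$ may diverge.

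For arbitrary metrics the answer is negative. We show that it is positive for all metrics that are invariant under a given group structure. After fixing the model in Section~\ref{sec:mdp}, we make the following contributions:

\begin{itemize}
\item In Section~\ref{sec:env}, we replace the two max-plus projections of~\cite{bach2019} by two envelopes that involve no dictionary. Our main result (Theorem~\ref{thm:main}) is that, for any MDP on a factored group with a simulator, value iteration can be run between these envelopes in polynomial time. The error is essentially the horizon times the distance from the optimal value function to its envelopes.
\item In Section~\ref{sec:approx}, we bound this distance using any left-invariant metric, which may even vary with the state, or any pair of dictionaries of regular atoms. Examples include smooth ridge functions with unknown dense directions on a periodic grid, and unknown absolute norms on a cube.
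\item In Section~\ref{sec:select}, we construct the approximation step. It needs no Fourier analysis and applies to non-commutative groups.
\item In Section~\ref{sec:lower}, we prove a lower bound for each metric separately, valid when the covering number is at most $2^{\tau/2}$ at a diameter $h\leq1$. Not knowing an invariant metric then costs at most a polynomial in time and a logarithmic factor in error. We also show that neither invariance nor the use of both envelopes can simply be dropped.
\end{itemize}

\section{Markov Decision Processes}
\label{sec:mdp}

We consider an MDP~\cite{puterman} with finite state space $\S$, finite action space $\A$, rewards $r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and discount factor $\gamma\in[0,1)$. The horizon is $\tau=(1-\gamma)^{-1}$. The Bellman operator
\[
\textstyle TV(s)=\max_{a\in\A}\big\{r(s,a)+\gamma\sum_{s'\in\S}p(s'|s,a)V(s')\big\}
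\]
is a $\gamma$-contraction for $\|\cdot\|_\infty$, and its fixed point $V_\ast$ takes values in $[0,\tau]$. Given any pair $(s,a)$, a simulator returns $r(s,a)$ and an independent draw from $p(\cdot|s,a)$. We want a short program, making no further simulator calls, that evaluates a function $V$ with $\|V-V_\ast\|_\infty$ small.

\paragraph{Factored groups.}
We assume that $\S$ is a group, and that we are given subsets $\S_1,\dots,\S_d$ of size at most $n$ such that every state has exactly one factorization $s=s_1s_2\cdots s_d$ with $s_i\in\S_i$. This covers the periodic grid $\zb_n^d$, and $\zb_{2^b}^k$ with $d=bk$ factors of size two. It also covers every permutation group on $n$ points, with $d\leq n$, through a stabilizer chain~\cite{seress}. The group law need not be related to the dynamics. It only determines which metrics we compete with.

We give unit cost to simulator calls, to multiplying, inverting and factoring states, to uniform draws, and to arithmetic operations, comparisons and square roots of real numbers. In the examples above, the group operations take polynomial time. Expectations and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the uniform probability measure $\mu$.

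\paragraph{Other state spaces.}
Any finite state space onto which a factored group maps can be handled. Let $\pi$ be such a map and $\iota$ a right inverse, both efficiently computable. From a group element $x$, simulate the state $\pi(x)$ and map the next state back by $\iota$. This is an MDP on the group, with optimal value function $V_\ast\circ\pi$.

\paragraph{Invariant metrics.}
We allow a metric to give distance zero to distinct states. A metric $D$ is \emph{left-invariant} if $D(gs,gs')=D(s,s')$ for all $g,s,s'$. Its covering number $N_D(h)$ is the least number of sets of diameter at most $h$ that cover $\S$.

\section{Max-plus Envelopes applied to MDPs}
\label{sec:env}

\subsection{Lower and upper envelopes}

Fix an integer $N\geq2$. A \emph{window} is a set $B^{-1}B=\{a^{-1}b:\ a,b\in B\}$ with $\mu(B)\geq1/N$. It contains the identity and is closed under inversion. For a function $F$ on $\S$, we define
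\begin{align}
\LN F(s)&=\max_{\mu(B)\geq1/N}\ \min_{u\in B^{-1}B}\ \tfrac12\big[F(su)+F(su^{-1})\big],\label{eq:L}\\
\UN F(s)&=\min_{\mu(B)\geq1/N}\ \max_{u\in B^{-1}B}\ \tfrac12\big[F(su)+F(su^{-1})\big].\label{eq:U}
\end{align}
We have $\LN F\leq F\leq\UN F$ and $\UN F=-\LN(-F)$. Both operators are monotone and commute with adding a constant, so they are non-expansive for $\|\cdot\|_\infty$. They take the place of the lower and upper projections $\W\W^+$ and $\Z^{\top+}\Z^\top$ of~\cite{bach2019}. We measure the regularity of a function $V$ at resolution $N$ by
\[
\omega_N(V)=\max\big\{\|V-\LN V\|_\infty,\ \|\UN V-V\|_\infty\big\}.
\]
The best window may differ from state to state, and between the two envelopes.

\subsection{Reduced value iteration}

We do not compute the envelopes. It is enough to find a function between them, because
\begin{equation}
\label{eq:key}
\LN F-\delta\leq V\leq\UN F+\delta
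\quad\Longrightarrow\quad
\|V-V_\ast\|_\infty\leq\|F-V_\ast\|_\infty+\omega_N(V_\ast)+\delta .
\end{equation}
Indeed, $\UN F\leq\UN V_\ast+\|F-V_\ast\|_\infty\leq V_\ast+\omega_N(V_\ast)+\|F-V_\ast\|_\infty$, and similarly from below. The coefficient of $\|F-V_\ast\|_\infty$ in Eq.~\eqref{eq:key} is exactly one, so the contraction of $T$ is preserved.

However complicated $F$ is, there is a simple function between its envelopes, and it can be found quickly (see Section~\ref{sec:select} and the proof in App.~\ref{app:interp}).

\begin{proposition}
\label{prop:interp}
Let $\S$ be a factored group, $N\geq2$ and $\delta,\beta\in(0,1)$. Given query access to any $F:\S\to[0,1]$, a randomized algorithm returns a program for a function $V$ such that, with probability at least $1-\beta$,
\[
\LN F(s)-\delta\leq V(s)\leq\UN F(s)+\delta\qquad\text{for all }s\in\S .
\]
The program does not call $F$. Its size, its evaluation time and the running time of the algorithm are bounded by a fixed polynomial in $N$, $d$, $n$, $1/\delta$ and $\log(1/\beta)$.
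\end{proposition}

Our algorithm starts from $V_0=0$. It obtains $V_t$ by applying Prop.~\ref{prop:interp} to a rescaled Monte Carlo estimate of $TV_{t-1}$, which is computed only at the queried states. Since $V_t$ does not call $V_{t-1}$, the cost of an iteration does not grow with $t$. This gives our main result (see proof in App.~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Consider any MDP on a factored group, with rewards in $[0,1]$ and access to a simulator. Let $N\geq2$ and $\varepsilon,\beta\in(0,1)$.

(a) In time polynomial in $N$, $d$, $n$, $|\A|$, $\tau$, $1/\varepsilon$ and $\log(1/\beta)$, the algorithm returns a program, with polynomial evaluation time, for a function $V$ such that, with probability at least $1-\beta$,
\[
\|V-V_\ast\|_\infty\leq\tau\,\omega_N(V_\ast)+\varepsilon .
\]

(b) If the MDP is deterministic and $\rho\geq1$ is an integer, the factor $\tau$ in front of $\omega_N(V_\ast)$ can be replaced by $1+\tau/\rho$, at the price of a factor $\rho|\A|^\rho$ in the running time.
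\end{theorem}

The only structural input is the budget $N$. Nothing is assumed on the rewards, the transitions, the iterates $T^t0$ or the values of suboptimal policies.

\section{Approximation by Max-plus Envelopes}
\label{sec:approx}

We now bound $\omega_N$. The metrics, dictionaries and directions below appear only in the analysis. All proofs are in App.~\ref{app:approx}.

\subsection{Unknown metrics}

\begin{proposition}
\label{prop:metric}
Suppose that for each state $s$ there is a left-invariant metric $D_s$ such that $N_{D_s}(h)\leq N$ and $|V(s')-V(s)|\leq D_s(s,s')$ for all $s'$. Then $\omega_N(V)\leq h$.
\end{proposition}

In particular, with probability at least $1-\beta$, Theorem~\ref{thm:main} gives
\begin{equation}
\label{eq:oracle}
\|V-V_\ast\|_\infty\leq\varepsilon+\tau\cdot\inf\big\{h:\ N_D(h)\leq N\text{ for some }D\in\mathcal D(V_\ast)\big\},
\end{equation}
where $\mathcal D(V_\ast)$ is the set of left-invariant metrics for which $V_\ast$ is $1$-Lipschitz. This is the usual guarantee of aggregation into $N$ cells~\cite{gordon,tvr}, for the best metric in $\mathcal D(V_\ast)$.

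For example, $V_\ast$ may depend on the state only through its coset modulo an unknown subgroup of index at most $N$. The error is then at most $\varepsilon$. On $\zb_2^d$ there are at least $2^{k(d-k)}$ subgroups of index $2^k$, while the running time is polynomial in $2^k$ and $d$.

\subsection{Unknown dictionaries}

An atom $w:\S\to\rb\cup\{-\infty\}$ is \emph{$(N,\kappa)$-regular} if $\LN w\geq w-\kappa$. The table gives invariant versions of the three kinds of atoms used in~\cite{bach2019}. There, $D$ is a left-invariant metric, $\varphi:\S\to(\rb/\zb)^k$ is a homomorphism, $q$ is an integer, and $\mathrm{dist}$ is the Euclidean distance on the torus.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Atom $w(s)$ & Any $N$ at least & $\kappa$\\
\hline
$0$ on a coset $xH$ of a subgroup, $-\infty$ elsewhere & $|\S|/|H|$ & $0$\\
$-D(s,x)$ & $N_D(h)$ & $h$\\
$-\mathrm{dist}(\varphi(s),x)^2$ & $q^k$ & $k/q^2$\\
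\hline
\end{tabular}
\end{center}

\begin{proposition}
\label{prop:dict}
Let $\W$ and $\Z$ be finite dictionaries of $(N,\kappa)$-regular atoms. If, for some coefficients $\alpha$ and $\alpha'$,
\[
V-\eta\ \leq\ \max_{w\in\W}\{\alpha(w)+w\}\ \leq\ V\ \leq\ \min_{z\in\Z}\{\alpha'(z)-z\}\ \leq\ V+\eta ,
\]
then $\omega_N(V)\leq\eta+\kappa$.
\end{proposition}

For $V=V_\ast$, the displayed condition is the hypothesis of~\cite[Prop.~1(b)]{bach2019}. That result gives the error $2\tau\eta$ for deterministic MDPs, with known dictionaries and a cost of order $|\W|\cdot|\Z|$ per iteration. Theorem~\ref{thm:main} gives $\tau(\eta+\kappa)+\varepsilon$ for all MDPs. Its cost depends on the resolution of a single atom and not on the number of atoms. Each atom may come with its own subgroup, metric or homomorphism.

\subsection{Extensions}

\paragraph{Smooth ridge functions.}
The envelopes are built from symmetric averages, so they benefit from second-order smoothness.

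\begin{proposition}
\label{prop:ridge}
Let $V=v\circ\varphi$, where $\varphi:\S\to(\rb/\zb)^k$ is a homomorphism. If $|v(x+y)+v(x-y)-2v(x)|\leq c\|y\|_\infty^2$ for all $x$ and all $y\in\rb^k$, then $\omega_N(V)\leq c/(2q^2)$ for every integer $q\geq1$ with $q^k\leq N$.
\end{proposition}

On $\zb_n^d$, this covers $V_\ast(s)=v(\Phi s/n)$ for an unknown and possibly dense $k\times d$ integer matrix $\Phi$. The error decreases as $\tau cN^{-2/k}$. For fixed $k$, accuracy $\varepsilon$ is reached in time polynomial in all the other parameters, although such a function may depend on all $d$ coordinates.

\paragraph{Discretized cubes.}
Periodicity is not needed for \emph{absolute} seminorms, that is, those for which $\|x\|\leq\|y\|$ whenever $|x_i|\leq|y_i|$ for all $i$.

\begin{corollary}
\label{cor:cube}
Consider an MDP on $\{0,1/\ell,\dots,1\}^d$, with $\ell$ a power of two. Suppose that $V_\ast$ is $1$-Lipschitz for an unknown absolute seminorm in which $N$ sets of diameter $h$ cover $[0,1]^d$. Then the error $2\tau h+\varepsilon$ is reached, with probability at least $1-\beta$, in time polynomial in $N$, $d$, $\log\ell$, $|\A|$, $\tau$, $1/\varepsilon$ and $\log(1/\beta)$.
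\end{corollary}

\paragraph{Large action spaces.}
Let $Q_\ast(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_\ast(s')$.

\begin{corollary}
\label{cor:actions}
In the setting of Theorem~\ref{thm:main}, suppose that $\A$ is a group from which we can draw uniformly. Suppose that $Q_\ast$ is $1$-Lipschitz for an unknown left-invariant metric $D$ on $\S\times\A$ with $N_D(h)\leq N$. Then the error $2\tau h+\varepsilon$ is reached, with probability at least $1-\beta$, in polynomial time with no dependence on $|\A|$.
\end{corollary}

\section{Adaptive Selection by a Min-Max Average}
\label{sec:select}

We now describe the algorithm of Prop.~\ref{prop:interp}.

\paragraph{A game between two windows.}
To estimate $F$ at $s$, let two players each choose a window, and let the payoff be an average of $u\mapsto F(su)$ over the intersection. By playing the window that is optimal in Eq.~\eqref{eq:U}, the minimizer keeps the payoff below $\UN F(s)$, whatever the other player does. The maximizer keeps it above $\LN F(s)$ in the same way.

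There are too many windows to play this game, so we relax it. Fix states $u_1,\dots,u_m$, and think of a window as a weighting of the quotients $u_i^{-1}u_j$. With $J$ the all-ones matrix, let
\[
\K=\big\{X\in\rb^{m\times m}\text{ symmetric}:\ X_{ij}\geq0,\ X_{ii}=1,\ X\succcurlyeq J/N\big\}.
\]
With $\circ$ the entrywise product and $\langle\cdot,\cdot\rangle$ the trace inner product, define
\begin{equation}
\label{eq:R}
R(M)=\min_{X\in\K}\ \max_{Y\in\K}\ \frac{\langle X\circ Y,M\rangle}{\langle X,Y\rangle}.
\end{equation}
The ratio is a weighted average of the entries of $M$. Write $M^F(s)$ for the matrix with entries $F(su_i^{-1}u_j)$, and $\|\cdot\|_\op$ for the spectral norm (see proof in App.~\ref{app:game}).

\begin{lemma}
\label{lem:game}
(a) For all $F$, $s$ and $u_1,\dots,u_m$, we have $\LN F(s)\leq R(M^F(s))\leq\UN F(s)$.

(b) For all $M$ and $M'$, we have $|R(M)-R(M')|\leq N^2\|M-M'\|_\op/m$.

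(c) If $|M_{ij}|\leq K$, then $R(M)$ can be computed up to $\delta$, deterministically, in time polynomial in $m$, $N$, $K$ and $1/\delta$.
\end{lemma}

Part (a) alone would not give an algorithm. Each value would call $F$ at $m^2$ states, so the cost would be exponential in the number of iterations. Part (b) lets us replace $F$ by a simple function that is close to it only in a weak sense.

\paragraph{Compression.}
The relevant norm is the operator norm of convolution,
\[
\|f\|_\cv=\sup\big\{|\E_{a,b}\,f(a^{-1}b)g(a)g'(b)|:\ \|g\|_2=\|g'\|_2=1\big\}.
\]
A \emph{tensor train} of rank $k$ is a function $s_1\cdots s_d\mapsto G_d(s_d)\cdots G_1(s_1)$, where the $G_i(s_i)$ are matrices with at most $k$ rows and columns and the product is a scalar. Every bounded function is close to a tensor train in the norm above (see proof in App.~\ref{app:compress}).

\begin{lemma}
\label{lem:compress}
Let $\theta,\beta\in(0,1)$. Given query access to $F:\S\to[0,1]$, we can compute, in time polynomial in $d$, $n$, $1/\theta$ and $\log(1/\beta)$, a tensor train of rank at most $5d^2/\theta^2$ whose truncation $\hat F$ to $[-1/\theta,1/\theta]$ satisfies, with probability at least $1-\beta$,
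\[
\|F-\hat F\|_\cv\leq3\theta,\qquad\|F-\hat F\|_2\leq2,\qquad\|F-\hat F\|_\infty\leq2/\theta .
\]
\end{lemma}

The tensor train is built one factor at a time, keeping at each step the directions that carry enough energy. This is where the representation adapts to $F$.

\paragraph{The approximation step.}
We compute $\hat F$ and draw several independent tuples $(u_1,\dots,u_m)$ uniformly at random. We then define $V(s)$ as the median of $R(M^{\hat F}(s))$ over the tuples. The function $\hat F$ may be wrong at most states. Yet, for each $s$, the matrix $M^{F-\hat F}(s)/m$ is likely to have a small spectral norm, and Lemma~\ref{lem:game} turns this into a pointwise guarantee.

\paragraph{Related work.}
Fixed max-plus or min-plus dictionaries are studied in~\cite{akian2008,bach2019}, and for stochastic MDPs in~\cite{lakshmi,liu}. Adaptive dictionaries grown along trajectories are studied in~\cite{akian2026}, with asymptotic guarantees. The role of non-expansive approximators goes back to~\cite{gordon,tvr}. Algorithms whose cost is a covering or zooming number~\cite{song,cao,sinclair} work in the harder online model, and take the metric as an input.

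Unknown relevant variables are handled online in~\cite{efroni,golowich}, under structural assumptions on the transitions. When only $V_\ast$ is constrained, and is linear in known features, polynomially many queries suffice for a constant number of actions~\cite{weisz}, but computation is hard~\cite{kane}. Value iteration on tensor trains~\cite{gorodetsky} relies on the iterates having accurate low-rank approximations, which we do not need. To our knowledge, no published algorithm achieves Eq.~\eqref{eq:oracle} in polynomial time.

Several of our ingredients are borrowed. Comparing two candidate kernels through a combined kernel is the idea of the selection rule of Goldenshluger and Lepski~\cite{gl}. The bound on $\langle X,Y\rangle$ follows the argument of Lov\'asz for the theta functions of a graph and its complement~\cite{lovasz}. Recovering a value from random shifts is as in self-correction~\cite{blr}, and Lemma~\ref{lem:compress} is a weak regularity lemma in the sense of~\cite{fk}. Its algorithm is a sampled version of the tensor-train SVD~\cite{oseledets}, close to the agnostic learner for matrix product states of~\cite{bakshi}. It plays the role that the search for large Fourier coefficients~\cite{km} would play on $\zb_2^d$. What we add is the envelopes, the game in Eq.~\eqref{eq:R}, and their use to turn a weak approximation into a uniform one without expanding errors.

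\section{Lower Bounds}
\label{sec:lower}

The next result holds for each metric separately, and for algorithms that know the metric. It embeds the usual tree with one rewarding leaf (see, e.g.,~\cite{kal}) in a packing of the state space (see proof in App.~\ref{app:lower}).

\begin{proposition}
\label{prop:lower}
Let $D$ be any metric on a finite set $\S$, let $0<h\leq1$, and suppose that $N=N_D(h)$ satisfies $4\leq N\leq2^{\tau/2}$. For every randomized algorithm making at most $N/16$ simulator calls, there is a deterministic MDP with three actions, rewards in $[0,1]$ and $V_\ast$ $1$-Lipschitz for $D$, on which
\[
\|V-V_\ast\|_\infty\geq\frac{\tau h}{32\log_2N}\qquad\text{with probability more than }1/3 .
\]
\end{proposition}

For a left-invariant metric on a factored group, Theorem~\ref{thm:main}(a) is thus optimal in this range, up to a polynomial in cost and a factor $O(\log N)$ in error. For deterministic MDPs with a bounded number of actions, the logarithm disappears. Indeed, Theorem~\ref{thm:main}(b) with $\rho=\lceil\log_2N\rceil$ still runs in time polynomial in $N$, and has error at most $\frac32\tau h/\log_2N+\varepsilon$.

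\paragraph{Invariance and both envelopes are needed.}
On $\zb_2^d$, let every action leave the state unchanged, with reward $1-\gamma$ everywhere except at a hidden state $x$, where it is $0$. Then $V_\ast=1-1_{\{x\}}$. With $2^d/4$ calls, a uniformly random $x$ is missed with probability at least $3/4$. The instance then cannot be told apart from the one with $V_\ast=1$, so no error below $1/2$ can be guaranteed with probability $2/3$.

Yet $V_\ast$ is $1$-Lipschitz for the non-invariant metric $|V_\ast(s)-V_\ast(s')|$, which has only two classes. Moreover $\mathcal L_2V_\ast=V_\ast$, as is seen by using at $s\neq x$ the window $\{u:u_i=0\}$ for a coordinate with $s_i\neq x_i$.

\section{Conclusion}

With a simulator and a factored group of states, the cost of planning is polynomial in the covering number of the best left-invariant metric, whether or not this metric is known. This gives a guarantee for adaptive max-plus approximation, including for stochastic MDPs.

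The result has three limitations. The polynomial has a large degree (our proof takes $m$ of order $(N^2\tau^2/\varepsilon)^{12}$), so the algorithm is not practical as it stands, and we report no experiments. The output is a program and not an explicit list of atoms, and we do not analyze the greedy rule of~\cite{bach2019} itself. Finally, we need to start the simulator from arbitrary states. Reducing the degree, and recovering a good metric explicitly, are natural next steps.

\appendix

\section{Convergence of reduced value iteration (Theorem~\ref{thm:main})}
\label{app:main}

(a) Let $\delta=\varepsilon/(4\tau)$, $t_0=\lceil\tau\log(2\tau/\varepsilon)\rceil$ and $q=\lceil\tau^2\delta^{-2}\log(4|\S||\A|t_0/\beta)\rceil$. Since $\log|\S|\leq d\log n$, the number $q$ is polynomial. Given $V_{t-1}$ with values in $[0,\tau]$, define
\[
F_t(s)=\max_{a\in\A}\Big\{r(s,a)+\frac\gamma q\sum_{j=1}^qV_{t-1}(s'_{s,a,j})\Big\}\in[0,\tau],
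\]
where the $s'_{s,a,j}$ are fresh independent draws from $p(\cdot|s,a)$. The algorithm makes these draws when $s$ is first queried, and stores the result. In the analysis we may therefore assume that they were all made in advance.

By Hoeffding's inequality and a union bound over $(s,a)$, we have $\|F_t-TV_{t-1}\|_\infty\leq\delta$ except with probability $\beta/(2t_0)$. Conditionally on $F_t$, apply Prop.~\ref{prop:interp} to $F_t/\tau$, with accuracy $\delta/\tau$ and failure probability $\beta/(2t_0)$. Multiply the result by $\tau$ and truncate it to $[0,\tau]$ to obtain $V_t$. The envelopes commute with positive scaling, and truncation does not increase the distance to $V_\ast$.

Let $e_t=\|V_t-V_\ast\|_\infty$. With probability at least $1-\beta$, Eq.~\eqref{eq:key} gives, for all $t\leq t_0$,
\begin{equation}
\label{eq:rec}
e_t\leq\|F_t-V_\ast\|_\infty+\omega_N(V_\ast)+\delta\leq\gamma e_{t-1}+\omega_N(V_\ast)+2\delta .
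\end{equation}
As $e_0\leq\tau$, we get $e_{t_0}\leq\tau\omega_N(V_\ast)+2\tau\delta+\tau\gamma^{t_0}\leq\tau\omega_N(V_\ast)+\varepsilon$.

Each iteration makes polynomially many queries to $F_t$. Each query costs $q|\A|$ simulator calls and evaluations of $V_{t-1}$. By Prop.~\ref{prop:interp}, the evaluation time of $V_{t-1}$ is bounded by a polynomial that does not depend on $t$.

(b) Take $F_t=T^\rho V_{t-1}$, computed exactly at each queried state by trying all $|\A|^\rho$ sequences of actions. Eq.~\eqref{eq:rec} then holds with $\gamma^\rho$ in place of $\gamma$. Since $\gamma^\rho\leq e^{-\rho/\tau}\leq(1+\rho/\tau)^{-1}$, we have $(1-\gamma^\rho)^{-1}\leq\min\{\tau,1+\tau/\rho\}$, which gives the claim.\qed

\section{Approximation properties of the envelopes}
\label{app:approx}

\subsection{Proof of Prop.~\ref{prop:metric}}

Fix $s$, and let $B$ be the largest set in an optimal cover for $D_s$, so that $\mu(B)\geq1/N$. For $u=a^{-1}b$ with $a,b\in B$, left-invariance gives $D_s(s,su)=D_s(1,u)=D_s(a,b)\leq h$. The same holds for $u^{-1}=b^{-1}a$. Thus $V(su)$ and $V(su^{-1})$ are within $h$ of $V(s)$. Using this $B$ in Eqs.~\eqref{eq:L} and~\eqref{eq:U} gives the claim.\qed

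\subsection{Proof of Prop.~\ref{prop:dict}}

For each $w\in\W$, we have $V\geq\alpha(w)+w$, and hence $\LN V\geq\alpha(w)+\LN w\geq\alpha(w)+w-\kappa$. Maximizing over $w$ gives $\LN V\geq V-\eta-\kappa$. Similarly, $-V\geq z-\alpha'(z)$ for each $z\in\Z$, so $\LN(-V)\geq\max_z\{z-\alpha'(z)\}-\kappa\geq-V-\eta-\kappa$. This says that $\UN V\leq V+\eta+\kappa$.\qed

\subsection{Proof of Prop.~\ref{prop:ridge} and of the table}

Split the torus into $q^k$ half-open cubes of side $1/q$, and let $B$ be the largest of their preimages under $\varphi$. Then $\mu(B)\geq q^{-k}$. For $u\in B^{-1}B$, the point $\varphi(u)$ has a representative $y\in\rb^k$ with $\|y\|_\infty\leq1/q$, and $\varphi(su^{\pm1})=\varphi(s)\pm y$. Prop.~\ref{prop:ridge} follows.

For the third row of the table, take the same $B$, and let $z\in\rb^k$ be a shortest representative of $\varphi(s)-x$. Then
\[
\tfrac12\big[w(su)+w(su^{-1})\big]\geq-\tfrac12\big(|z+y|^2+|z-y|^2\big)=w(s)-|y|^2\geq w(s)-k/q^2 .
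\]
For the first row, take $B=H$. The second row is Prop.~\ref{prop:metric} applied to the $1$-Lipschitz function $-D(\cdot,x)$.\qed

\subsection{Proof of Corollary~\ref{cor:cube}}

Use the group $\zb_{2\ell}^d$, which has $d\log_2(2\ell)$ factors of size two. Let $|t|_\circ$ be the distance from $t$ to $0$ on the cycle $\zb_{2\ell}$. Set $\pi(x)=(|x_i|_\circ/\ell)_{i\leq d}$ and $\iota(s)=\ell s$, and lift the MDP as in Section~\ref{sec:mdp}.

As the seminorm is absolute, $D(x,y)=\|\pi(x-y)\|$ is an invariant metric, and $\|\pi(x)-\pi(y)\|\leq D(x,y)$. Thus $V_\ast\circ\pi$ is $1$-Lipschitz for $D$. Representing $x$ and $y$ in $\{0,\dots,2\ell-1\}^d$, we also have $D(x,y)\leq2\|x/(2\ell)-y/(2\ell)\|$, so $N_D(2h)\leq N$. Apply Theorem~\ref{thm:main} and Prop.~\ref{prop:metric}, and return $V\circ\iota$.\qed

\subsection{Proof of Corollary~\ref{cor:actions}}

Restricting the cover to $\{1\}\times\A$ gives a set $B\subset\A$, of density at least $1/N$, such that $\{1\}\times B$ has diameter at most $h$. Fix $b_0\in B$, and let $a_\ast$ be an optimal action at $s$. By left-invariance, every $a\in a_\ast b_0^{-1}B$ satisfies $Q_\ast(s,a)\geq V_\ast(s)-h$.

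Hence, with probability at least $1-\beta/2$, a set of $\lceil N\log(2|\S|/\beta)\rceil$ uniform actions contains such an action for every $s$. The Bellman operator $T'$ restricted to this set then satisfies
\[
\|T'V-V_\ast\|_\infty\leq\|T'V-T'V_\ast\|_\infty+h\leq\gamma\|V-V_\ast\|_\infty+h .
\]
Moreover, $V_\ast$ is $1$-Lipschitz for the left-invariant metric $D((s,1),(s',1))$, whose covering number at diameter $h$ is at most $N$. So $\omega_N(V_\ast)\leq h$. Running the algorithm with $T'$ and failure probability $\beta/2$ adds $h$ to the right side of Eq.~\eqref{eq:rec}, which gives the claim.\qed

\section{Analysis of the approximation step}

\subsection{Proof of Lemma~\ref{lem:game} (min-max average)}
\label{app:game}

Let $X,Y\in\K$. The inner product of two positive semidefinite matrices is non-negative, so
\begin{equation}
\label{eq:overlap}
\langle X,Y\rangle\geq\langle X,J\rangle/N\geq\langle J,J\rangle/N^2=m^2/N^2 .
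\end{equation}
By the Schur product theorem, $X\circ Y$ is positive semidefinite. Its trace, and hence its nuclear norm, is $m$.

(a) For a set $B$ with $\mu(B)\geq1/N$, define
\[
X^B_{ij}=\mu(Bu_i^{-1}\cap Bu_j^{-1})/\mu(B).
\]
This matrix is symmetric, has non-negative entries and has unit diagonal. For $c\in\rb^m$, Jensen's inequality gives
\[
c^\top X^Bc=\frac1{\mu(B)}\,\E\Big(\sum_ic_i1_{Bu_i^{-1}}\Big)^2\geq\mu(B)\Big(\sum_ic_i\Big)^2 .
\]
Thus $X^B\in\K$. If $X^B_{ij}>0$, then $au_i^{-1}=bu_j^{-1}$ for some $a,b\in B$, that is, $u_i^{-1}u_j=a^{-1}b\in B^{-1}B$.

For any $Y\in\K$, the weights $X^B\circ Y$ are non-negative and symmetric, and exchanging $i$ and $j$ inverts $u_i^{-1}u_j$. So $\langle X^B\circ Y,M^F(s)\rangle/\langle X^B,Y\rangle$ is a weighted average of values $\frac12[F(su)+F(su^{-1})]$ with $u\in B^{-1}B$. Taking $X=X^B$ with $B$ optimal in Eq.~\eqref{eq:U} gives $R(M^F(s))\leq\UN F(s)$. Answering every $X$ by $Y=X^B$ with $B$ optimal in Eq.~\eqref{eq:L} gives $R(M^F(s))\geq\LN F(s)$.

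(b) For all $X,Y\in\K$, we have $|\langle X\circ Y,M-M'\rangle|\leq m\|M-M'\|_\op$. By Eq.~\eqref{eq:overlap}, every ratio in Eq.~\eqref{eq:R} changes by at most $N^2\|M-M'\|_\op/m$, and so does their min-max.

(c) We may take $\delta$ rational. Let $\xi=\delta/3$. Rounding the entries of $M$ to multiples of $\xi$ changes $R(M)$ by at most $\xi$, so we assume this done. For $t\in\rb$, let
\[
\Psi_t=\min_{X\in\K}\max_{Y\in\K}\ \langle X\circ Y,M-tJ\rangle .
\]
Since $\langle X,Y\rangle\geq m\geq1$, we have $\Psi_t\geq R(M)-t$ when $t\leq R(M)$, and $\Psi_t\leq R(M)-t$ when $t\geq R(M)$. Compute $\Psi_t$ up to $\xi$ for all multiples $t$ of $\xi$ with $|t|\leq K+3\xi$. The smallest $t$ with a non-positive result lies in $[R(M)-\xi,R(M)+2\xi]$.

To compute $\Psi_t$, we use the ellipsoid method~\cite[Ch.~4]{gls}. Given a convex body with a membership test and known inner and outer balls, and a Lipschitz convex function that can be evaluated to any accuracy, it finds the minimum value up to $\xi$. It takes a number of steps and oracle calls polynomial in the dimension and in the logarithms of $1/\xi$, the radii and the Lipschitz constant.

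In the affine space of symmetric matrices with unit diagonal, $\K$ contains the Frobenius ball of radius $1/2$ around $(I+J)/2$, because $N\geq2$. It is contained in the ball of radius $m$ with the same center, and membership is tested by Gaussian elimination. The inner maximum in $\Psi_t$ is a linear problem over $\K$. Its value is a convex function of $X$, with Lipschitz constant at most $m(K+\xi+|t|)$. Two nested applications of the method thus compute $\Psi_t$ in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:compress} (compression)}
\label{app:compress}

Let $P_i=\S_1\cdots\S_i$ and $Q_i=\S_{i+1}\cdots\S_d$, with $P_0=Q_d=\{1\}$. By unique factorization, $L^2(\S)=L^2(P_i)\otimes L^2(Q_i)$, and $xy$ is uniform on $\S$ when $x\in P_i$ and $y\in Q_i$ are independent and uniform. Let $\sigma_i(f)$ be the operator norm of the kernel $(x,y)\mapsto f(xy)$ between $L^2(Q_i)$ and $L^2(P_i)$.

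\paragraph{Two bounds on the convolution norm.}
For every $f$ and every $i$,
\begin{equation}
\label{eq:cut}
\|f\|_\cv\leq\|f\|_1\qquad\text{and}\qquad\|f\|_\cv\leq\sigma_i(f).
\end{equation}
The first bound follows by writing $b=au$ and applying the Cauchy--Schwarz inequality in $a$. For the second, write $b=axy$ and $c=ax$, so that $c$ is uniform and independent of $(x,y)$. Then
\begin{align*}
\big|\E_{a,b}f(a^{-1}b)g(a)g'(b)\big|
&=\big|\E_c\,\E_{x,y}\,f(xy)\,g(cx^{-1})\,g'(cy)\big|\\
&\leq\sigma_i(f)\,\E_c\Big[\big(\E_xg(cx^{-1})^2\big)^{1/2}\big(\E_yg'(cy)^2\big)^{1/2}\Big]
\leq\sigma_i(f)\|g\|_2\|g'\|_2 .
\end{align*}

\paragraph{The sweep.}
Let $\lambda=\theta^2/(5d^2)$. We build subspaces $E_i\subset L^2(P_i)$ of dimension at most $1/\lambda$, each with an explicit orthonormal basis, starting from $E_0=\rb$.

Given $E_{i-1}$, let $E_i^+=E_{i-1}\otimes L^2(\S_i)$, of dimension $k\leq n/\lambda$. An orthonormal basis of $E_i^+$ consists of the functions $e\otimes\sqrt{|\S_i|}\,1_{\{t\}}$, for $e$ in the basis of $E_{i-1}$ and $t\in\S_i$. Let $C$ be the matrix, in this basis, of the quadratic form
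\[
g\in E_i^+\ \mapsto\ \E_y\big(\E_x\,g(x)F(xy)\big)^2 .
\]
It is positive semidefinite, and its trace is at most $\|F\|_2^2\leq1$ by Bessel's inequality.

The entry of $C$ for basis functions $g$ and $g'$ is the mean of $g(x)g'(x')F(xy)F(x'y)$, with $x,x',y$ independent. This variable has second moment at most $1$. By the median-of-means estimator, $O(\zeta^{-2}\log(1/\beta'))$ samples give its mean up to $\zeta$, except with probability $\beta'$. Taking $\zeta=\lambda/k$ and fresh samples, we obtain a symmetric matrix $\hat C$ with entries in $[-1,1]$ and $\|\hat C-C\|_\op\leq\lambda$.

Each rotation of the classical Jacobi method multiplies the squared Frobenius norm of the off-diagonal part by at most $1-2/k^2$~\cite[Sec.~8.5]{gvl}. Polynomially many rotations therefore give an orthogonal matrix $O$ and numbers $c_j$ such that $\|O^\top\hat CO-\mathrm{diag}(c)\|_\op\leq\lambda$. Hence
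\[
\|O^\top CO-\mathrm{diag}(c)\|_\op\leq2\lambda .
\]
Let $E_i$ be spanned by the columns of $O$ with $c_j>3\lambda$. The quadratic form exceeds $\lambda$ on each of them, so $\dim E_i\leq1/\lambda$ by the trace bound. If an estimation failure leads to a larger dimension, we stop and return zero. On the orthogonal complement $E_i^+\ominus E_i$, the quadratic form is at most $5\lambda\|g\|_2^2$.

By construction, the vector of basis functions of $E_i$ at $s_1\cdots s_i$ is obtained from that of $E_{i-1}$ at $s_1\cdots s_{i-1}$ by multiplying by a matrix $G_i(s_i)$. So all basis functions can be evaluated in polynomial time, and every element of $E_d$ is a tensor train of rank at most $1/\lambda$.

\paragraph{The error.}
Let $\Pi_i$ be the orthogonal projection of $L^2(\S)$ onto $E_i\otimes L^2(Q_i)$, so that $\Pi_0$ is the identity. Since $E_{i-1}\otimes L^2(Q_{i-1})=E_i^+\otimes L^2(Q_i)$, the difference $\Pi_{i-1}-\Pi_i$ is the projection onto $(E_i^+\ominus E_i)\otimes L^2(Q_i)$. Therefore $\sigma_i((\Pi_{i-1}-\Pi_i)F)\leq\sqrt{5\lambda}$. Summing over $i$ and using Eq.~\eqref{eq:cut},
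\[
\|F-\Pi_dF\|_\cv\leq d\sqrt{5\lambda}=\theta .
\]

We estimate each of the at most $1/\lambda$ coefficients of $\Pi_dF$ up to $\theta\sqrt\lambda$, again by median of means. This gives $\tilde F\in E_d$ with $\|\tilde F-\Pi_dF\|_2\leq\theta$, and thus $\|\tilde F\|_2\leq2$ and $\|F-\tilde F\|_2\leq2$. There are polynomially many estimates in all, so we can choose $\beta'$ to make the total failure probability at most $\beta$.

Let $\hat F$ be the truncation of $\tilde F$ to $[-1/\theta,1/\theta]$. The inequality $(|z|-1/\theta)_+\leq\theta z^2/4$ gives $\|\tilde F-\hat F\|_1\leq\theta$. By Eq.~\eqref{eq:cut}, we get $\|F-\hat F\|_\cv\leq3\theta$. Truncation moves $\tilde F$ towards $F$ at every state, so $\|F-\hat F\|_2\leq2$. Finally, $|F-\hat F|\leq1+1/\theta\leq2/\theta$.\qed

\subsection{Proof of Prop.~\ref{prop:interp}}
\label{app:interp}

Let $\theta=(\delta/(8N^2))^2$ and $m=\lceil96\,\theta^{-6}\rceil$. Compute $\hat F$ by Lemma~\ref{lem:compress}, with failure probability $\beta/2$, and condition on success. Write $f=F-\hat F$.

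Fix $s$, draw $u_1,\dots,u_m$ independently and uniformly, and let $M=M^f(s)$. Then
\[
\E\|M\|_\op^4\leq\E\,\mathrm{tr}\big[(MM^\top)^2\big]=\sum_{i,j,k,l}\E\,M_{ij}M_{kj}M_{kl}M_{il}.
\]
When the four indices are distinct, the term equals the sum of the fourth powers of the singular values of the kernel $(a,b)\mapsto f(sa^{-1}b)$ on $L^2(\S)$. Replacing $a$ by $as$ shows that this kernel has operator norm $\|f\|_\cv$ and Hilbert--Schmidt norm $\|f\|_2$. So the term is at most $\|f\|_\cv^2\|f\|_2^2\leq36\theta^2$. There are at most $6m^3$ other terms, each at most $16/\theta^4$. Therefore
\[
\E\|M\|_\op^4\leq36\theta^2m^4+96m^3\theta^{-4}\leq37\theta^2m^4 .
\]
By Markov's inequality, $\|M\|_\op\leq4\sqrt\theta\,m$ with probability at least $1-37/256>3/4$. In that case, Lemma~\ref{lem:game}(b) gives
\[
\big|R(M^{\hat F}(s))-R(M^F(s))\big|\leq4N^2\sqrt\theta=\delta/2 .
\]
Compute $R(M^{\hat F}(s))$ up to $\delta/2$ by Lemma~\ref{lem:game}(c), with $K=1/\theta$. By Lemma~\ref{lem:game}(a), the result lies in $[\LN F(s)-\delta,\UN F(s)+\delta]$ with probability at least $3/4$.

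Now draw an odd number $k\geq8\log(2|\S|/\beta)$ of independent tuples, and let $V(s)$ be the median of the $k$ results. By Hoeffding's inequality, $V(s)$ lies outside the interval with probability at most $e^{-k/8}\leq\beta/(2|\S|)$. A union bound over $s$ gives the guarantee. The program consists of the tensor train and the $k$ tuples, and does not call $F$. Since $\log|\S|\leq d\log n$, all sizes and running times are polynomial.\qed

\section{Proof of Prop.~\ref{prop:lower} (lower bound)}
\label{app:lower}

Let $b=h/8$ and $\rho=\lfloor\log_2N\rfloor-1\geq1$. A maximal set of states at mutual distances at least $4b=h/2$ has at least $N$ elements, since the open balls of radius $h/2$ around them cover $\S$. Arrange $2^{\rho+1}-1$ of them as the nodes of a complete binary tree of depth $\rho$. For a state $s$, let $\nu(s)$ be a nearest node and $\ell(s)=\min\{D(s,\nu(s)),2b\}$.

\paragraph{The instances.}
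Actions $0$ and $1$ lead from $s$ to the corresponding child of $\nu(s)$, or to the root if $\nu(s)$ is a leaf, with reward $-\ell(s)$. Action $2$ leads to the root, with reward $-b$. This is the null instance. For each leaf $x$, instance $x$ adds $b$ to the rewards of actions $0$ and $1$ at the states with $\nu(s)=x$. Adding $2b$ to all rewards puts them in $[0,1]$ and shifts all value functions by the same constant, so we ignore this shift.

\paragraph{Their value functions.}
In instance $x$, let $v=\gamma^\rho b/(1-\gamma^{\rho+1})$. For a node $y$ of depth $j$, set $v_y=\gamma^{\rho-j}(b+\gamma v)$ if $y$ lies on the path from the root to $x$, and $v_y=\gamma^{\rho+1-j}v$ otherwise. At the root, $v_y=v$. In the null instance, set $v=v_y=0$. In all cases, these numbers solve the Bellman equation on the tree for actions $0$ and $1$.

We have $v_y\leq\gamma v+b$ and $\gamma v-v_y\leq(1-\gamma^{\rho+1})v\leq b$. Action $2$ therefore brings no gain at a node, and the Bellman equation on $\S$ is solved by
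\[
V_\ast(s)=\max\big\{\gamma v-b,\ v_{\nu(s)}-\ell(s)\big\}=\max\Big\{\gamma v-b,\ \max_y\big(v_y-D(s,y)\big)\Big\}.
\]
For the second equality, note that every node other than $\nu(s)$ is at distance at least $2b$ from $s$, and that $v_y-2b\leq\gamma v-b$. The last expression shows that $V_\ast$ is $1$-Lipschitz.

\paragraph{Indistinguishability.}
Since $\rho\leq\tau/2$, we have $\gamma^\rho\geq1-\rho/\tau\geq1/2$. Also, $1-\gamma^{\rho+1}\leq(\rho+1)/\tau$. So the value at the root is $0$ in the null instance, and $v\geq\tau h/(16\log_2N)$ in every instance $x$.

Suppose that, on the null instance, the estimate at the root has absolute value less than $v/2$ with probability at least $2/3$; otherwise we are done. Instance $x$ differs from the null instance only at the states with $\nu(s)=x$. The algorithm makes at most $N/16\leq2^\rho/4$ calls. Hence, for some leaf $x$, its run on the null instance queries such a state with probability at most $1/4$. On this instance $x$, the estimate at the root is below $v/2$ with probability at least $2/3-1/4>1/3$, and the error then exceeds $v/2\geq\tau h/(32\log_2N)$.\qed

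\end{document}
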